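# Streaming constrained logistic regression with online standardized data of infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lalloué, Monnez and Albuisson proved that a projected stochastic gradient process for logistic regression with online standardized data converges almost surely when the covariates have moments of order 4. We show that the variances need not exist, provided the iterates are put back in the original units before being averaged. The data are i.i.d. from a logistic model, and the constraint must be compatible with the true coefficients. With bounded batches and a step-size of order $n^{-\alpha}$, $0<\alpha<1$, a moment of order $2/(1+\min(\alpha,1-\alpha))$ is sufficient. This order is $4/3$ for $\alpha=1/2$ and $3/2$ for $\alpha=2/3$. For $\alpha\ge1/2$, nonzero slopes and coordinatewise constraints, the condition is necessary for each integrable law. For $\alpha<1/2$, the order cannot be lowered in general. We also obtain rates of convergence. Finally, with one observation per step, one fixed sparse step-size sequence gives convergence under any moment of order greater than 1, and no deterministic sequence tending to zero does so for all integrable laws.

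## 1 Introduction

A recursive estimator fitted on a data stream cannot standardize its covariates in advance, since their means and variances are unknown. Duarte et al. (2018) used running estimates of these quantities in linear regression. Lalloué et al. (2019) did the same in constrained logistic regression. They proved the almost sure convergence of the process and of its average under moments of order 4, for step-sizes such that $\sum a_n=\infty$, $\sum a_n/\sqrt n<\infty$ and $\sum a_n^2<\infty$.

How many moments does this process need? Standardization is meant to protect against large observations, so heavy tails are a natural test for it. When a variance is infinite, the running standard deviation diverges and the standardized parameter is not defined. However, the process can still be computed, and the coefficients in the original units keep their meaning. We study the estimation of these coefficients, leaving the recursion unchanged.

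Stochastic gradient processes with infinite variance have been studied in fixed coordinates. Wang et al. (2021) and Blanchet et al. (2024) give rates and limit laws, and Blanchet et al. (2026) give inference procedures. Nguyen et al. (2026) prove almost sure convergence for a fixed Lipschitz mean field satisfying a drift condition, when the noise has a moment of order $q>1$ and the steps are nonincreasing with $\sum a_n=\infty$ and $\sum a_n^q<\infty$. An and Huo (2026) treat preconditioners that stabilize, and Liu (2026) treats AdaGrad with heavy-tailed noise. Ross et al. (2013) and Kempka et al. (2019) bound the regret of other algorithms that rescale covariates online. These results do not cover the present process, whose target is random, moves by jumps and may go to infinity.

The step-size has two opposite effects here. An outlier inflates a standard deviation and thus moves the target, which small steps take too long to reach again. The same outlier is standardized with the old standard deviation, so a large step sends the iterate far away. Theorem 1 gives a moment condition that controls both effects. Theorem 2 removes the second effect by using sparse steps. Section 3 shows that the conditions are sharp, and that the order of the two operations, change of units and averaging, matters.

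## 2 Study of the process with infinite variances

### 2.1 Model, process and convergence theorems

The transpose of $A$ is $A'$, and $|\cdot|$ is the Euclidean norm. We write $u_n\asymp v_n$ when the ratio stays between two positive constants. Let $R=(R^1\dots R^p\ 1)'$, $S\in\{0,1\}$ and $h(u)=1/(1+e^{-u})$. We assume throughout:

**(H1)** $E|R|<\infty$, there is no affine relation between $R^1,\dots,R^p$, and $P(S=1\mid R)=h(R'\beta)$ for some $\beta\in\mathbb R^{p+1}$.

Let $(R_j,S_j)$ be i.i.d. copies of $(R,S)$. Step $n$ uses a deterministic number $m_n\ge1$ of them, with indices in $I_n=\{\mu_{n-1}+1,\dots,\mu_n\}$, where $\mu_n=m_1+\dots+m_n$. Let $\mathcal F_n$ be the $\sigma$-field generated by the first $\mu_{n-1}$ observations.

For $k\le p$, let $M_n^k$ be the mean of the first $\mu_{n-1}$ values of $R^k$, let $Q_n^k$ be the sum of their squared deviations from $M_n^k$, and let $\sigma_n^k=(Q_n^k/(\mu_{n-1}-1))^{1/2}$. We take $M_1^k=0$, and $\sigma_n^k=1$ as long as $Q_n^k=0$. Define the matrix $A_n$ by
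$$(A_nx)^k=\frac{x^k-M_n^kx^{p+1}}{\sigma_n^k}\quad(k\le p),\qquad (A_nx)^{p+1}=x^{p+1}.$$
The online standardized data are $\tilde Z_j=A_nR_j$, $j\in I_n$.

Let $\Pi$ be the projection on a closed convex set $K$. Let $X_1\in K$ and $a_n\ge0$ be deterministic. The process of Lalloué et al. (2019) is
$$X_{n+1}=\Pi(X_n-v_n),\qquad v_n=\frac{a_n}{m_n}\sum_{j\in I_n}\tilde Z_j\big(h(\tilde Z_j'X_n)-S_j\big).$$
In the original units the iterate is $B_n=A_n'X_n$. Thus $\tilde Z_j'X_n=R_j'B_n$, and $B_n^k=X_n^k/\sigma_n^k$ for $k\le p$. Set
$$\overline X_n=\frac1n\sum_{i=1}^nX_i,\qquad \overline B_n=\frac1n\sum_{i=1}^nB_i,\qquad e_n=|B_n-\beta|.$$
In the units of step $n$, the true parameter is $\theta_n=(A_n')^{-1}\beta$:
$$\theta_n^k=\sigma_n^k\beta^k\quad(k\le p),\qquad\theta_n^{p+1}=\beta^{p+1}+\sum_{k\le p}M_n^k\beta^k .$$

The compatibility of the constraint is measured by $d_n=\operatorname{dist}(\theta_n,K)$.

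- Without constraint, or with sign constraints on the slopes that $\beta$ satisfies, $d_n=0$.
- With finite variances, $\theta_n$ tends to the standardized parameter $\theta$, and $d_n\to0$ is exactly the original assumption $\theta\in K$.
- Some such condition is needed. If $K$ is bounded and $R^k$ has infinite variance, then $B_n^k\to0$ whatever the value of $\beta^k$.

**(H2)** $a_n\asymp n^{-\alpha}$ and $m_n\asymp n^\kappa$, with $0<\alpha<1$ and $\kappa\ge0$.

For $0\le r<\min(\alpha/2,1-\alpha)$, define $q_r\in[4/3,2)$ by
$$\frac2{q_r}=1+\frac{\min(\alpha,1-\alpha)-r}{1+\kappa}.\tag{1}$$

**Theorem 1** *Suppose (H1), (H2) and $0\le r<\min(\alpha/2,1-\alpha)$. If $E|R|^{q_r}<\infty$ and $n^{2r}d_n\to0$ a.s., then*
$$|\overline B_n-\beta|\le\frac1n\sum_{i=1}^ne_i=o(n^{-r})\quad\text{a.s.}$$

When the variances are finite, $A_n^{-1}$ is bounded, so the case $r=0$ also gives $\overline X_n\to\theta$.

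The experiments of Lalloué et al. (2019) use constant batches and variable or piecewise constant step-sizes, all satisfying (H2) with $\alpha=2/3$ and $\kappa=0$. For these choices and a compatible constraint, a moment of order $q\in[3/2,2)$ gives an error $o(n^{2/q-4/3})$.

**Theorem 2** *Take $m_n=1$ and $a_1=0$. For $2^l\le n<2^{l+1}$, $l\ge1$, take $a_n=l^{-4}$ if $l^2$ divides $n$, and $a_n=0$ otherwise. Suppose (H1), $E|R|^q<\infty$ for some $q>1$, and $d_n\to0$ a.s. Then $n^{-1}\sum_{i\le n}e_i\to0$ and $\overline B_n\to\beta$ a.s.*

This step-size does not depend on $q$. An observation for which $a_n=0$ only updates the means and the variances.

### 2.2 Three lemmas

The proofs use three known ideas: comparison with a moving point (Zinkevich, 2003), logarithmic bounds on self-normalized sums (see Hazan et al., 2007), and exponential inequalities for powers of a likelihood ratio (see Zhang, 2006).

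The letters $C,c$ denote finite positive constants, which may be random but do not depend on the time indices. Put $y_1=1$ and
$$y_n^2=\frac1{\mu_{n-1}}\sum_{j\le\mu_{n-1}}|R_j|^2\quad(n\ge2),\qquad L_n=\frac1{m_n}\sum_{j\in I_n}|R_j|,\qquad\delta_n=|\theta_{n+1}-\theta_n|.$$
Note that $y_n,L_n\ge1$. Let $J_N=\{N,\dots,2N-1\}$.

**Lemma 1** *Suppose $m_n\asymp n^\kappa$. The following statements hold a.s.*

*(a) $\sigma_n^k\ge c$ and $\|A_n\|\le C$. Moreover $\|A_i^{-1}\|\le Cy_n$ for $i\le n\le2i$, and $\sum_{i\in J_N}L_i\le CN$.*

*(b) $\sum_{N\le i<n}\delta_i\le Cy_n$ for $N\le n\le2N$, and $\sum_{i\in J_N}\|A_{i+1}-A_i\|\le C$.*

*(c) $|v_n^{p+1}|\le a_n$ and, for $k\le p$ and large $n$,*
$$|v_n^k|\le C\frac{a_nL_n}{\sigma_n^k},\qquad|v_n^k|^2\le Cna_n^2\,\frac{Q_{n+1}^k-Q_n^k}{Q_n^k}.$$

*(d) If $E|R|^q<\infty$ with $0<q<2$, then $y_n^2=o(\mu_n^{2/q-1})$.*

*Proof.* We have $\mu_n\asymp n^{1+\kappa}$.

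(a) The means $M_n^k$ converge. The empirical variance of $R^k$ is at least that of its 1-Lipschitz image $\arctan R^k$, which has a positive limit. This bounds $\sigma_n^k$ from below, and hence $\|A_n\|$ from above. Next, $\sigma_i^k\le Cy_i\le Cy_n$ for $i\le n\le2i$. The last bound follows from the strong law of large numbers.

(b) We have $|M_{i+1}^k-M_i^k|\le CL_i/i$, so the variation of $M^k$ on $[N,2N]$ is bounded. For large $i$, $\sigma_i^k=(Q_i^k)^{1/2}(\mu_{i-1}-1)^{-1/2}$ is the product of two positive monotone sequences, and so is its inverse. The variation of such a product is at most twice the product of the maxima of the factors. This gives the bound $Cy_n$ for $\sigma^k$ on $[N,n]$, and the bound $C/\sigma_N^k$ for $1/\sigma^k$ on $[N,2N]$.

(c) The first two bounds follow from $|h-S|\le1$. Let $W=\sum_{j\in I_n}(R_j^k-M_n^k)^2$. The Cauchy–Schwarz inequality gives both $|v_n^k|^2\le a_n^2W\mu_{n-1}/(m_nQ_n^k)$ and
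$$Q_{n+1}^k-Q_n^k=W-\frac1{\mu_n}\Big(\sum_{j\in I_n}(R_j^k-M_n^k)\Big)^2\ge\frac{\mu_{n-1}}{\mu_n}W .$$

(d) By the Marcinkiewicz–Zygmund law, a sum of $n$ i.i.d. variables with a moment of order $s<1$ is $o(n^{1/s})$ a.s. Apply this to $|R_j|^2$ with $s=q/2$. ∎

Let $g(b)=\ln(1+e^{R'b})-SR'b\ge0$ be the loss, and let $g_j$ be the loss of observation $j$. Put $\varphi(t)=\min(t^2,t)$ for $t\ge0$.

**Lemma 2** *There is a deterministic $c_0>0$ such that, for all $b$ and $0\le\lambda\le1/2$,*
$$E\,e^{-\lambda(g(b)-g(\beta))}\le\exp\big(-c_0\min(\lambda\varphi(|b-\beta|),1)\big).$$

*Proof.* Take $\lambda>0$ and $Y=g(b)-g(\beta)$. Since $e^{-Y}$ is a likelihood ratio, $Ee^{-Y}=1$. Hence
$$1-Ee^{-\lambda Y}=E\psi(Y),\qquad\psi(t)=1-\lambda+\lambda e^{-t}-e^{-\lambda t}.$$
We have $\psi(0)=0$, and $\psi'(t)=\lambda e^{-\lambda t}(1-e^{-(1-\lambda)t})$ has the sign of $t$, so $\psi\ge0$. On $[0,1/\lambda]$, $\psi'(t)\ge\lambda e^{-1}(1-e^{-t/2})$. Therefore $\psi(t)\ge c_1\min(\lambda\varphi(t),1)$ for all $t\ge0$, with an absolute constant $c_1>0$.

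By convexity, $Y\ge\zeta'(b-\beta)$, where $\zeta=(h(R'\beta)-S)R$. For each unit vector $u$, the variable $\zeta'u$ is centered and not a.s. zero. The sets $\{u:P(\zeta'u>\epsilon)>\epsilon\}$, $0<\epsilon<1$, are therefore a nested open cover of the unit sphere. By compactness, one of them contains the sphere. For this $\epsilon$,
$$E\psi(Y)\ge c_1\epsilon^3\min(\lambda\varphi(|b-\beta|),1).$$
The inequality $1-t\le e^{-t}$ completes the proof. ∎

Put $Y_n=m_n^{-1}\sum_{j\in I_n}(g_j(B_n)-g_j(\beta))$. Let $\lambda_i\in[0,1/2]$ be $\mathcal F_i$-measurable. By Lemma 2 and Jensen's inequality within each batch,
$$\exp\sum_{N\le i<n}\big[c_0\min(\lambda_i\varphi(e_i),1)-\lambda_iY_i\big],\qquad n\ge N,\tag{2}$$
is a positive supermartingale starting at 1.

Let $U_n=X_n-\Pi\theta_n$. The projection is 1-Lipschitz, $X_n\in K$, and $B_n-\beta=A_n'(X_n-\theta_n)$. Hence
$$|U_{n+1}|\le|U_n-v_n|+\delta_n,\qquad|U_n|\le\|A_n^{-1}\|\,e_n,\qquad e_n\le C(|U_n|+d_n).\tag{3}$$
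Since $g_j$ is convex and $|R_j|$-Lipschitz,
$$v_n'U_n\ge\frac{a_n}{m_n}\sum_{j\in I_n}\big(g_j(B_n)-g_j(A_n'\Pi\theta_n)\big)\ge a_nY_n-Ca_nL_nd_n.\tag{4}$$

In the rest of Section 2, $N$ and $N'$ are powers of 2. For a given $r\ge0$, set
$$\rho_N=N^{-r},\qquad\Delta_N=\rho_N\sum_{n\in J_N}a_n,\qquad a_N^*=\max_{n\in J_N}a_n .$$

**Lemma 3** *Suppose $m_n\asymp n^\kappa$, $a_N^*=O(\rho_N)$, $\ln N=o(\sqrt{\Delta_N})$ and $\sum_{N'\le N}\sqrt{\Delta_{N'}}=O(\sqrt{\Delta_N})$. Suppose also that, a.s., $(d_n)$ is bounded and*
$$y_{2N}^2=o(\Delta_N),\qquad\sum_{n\in J_N}a_nL_nd_n=o(\rho_N\Delta_N),\tag{5}$$
$$\sum_{n\in J_N}\min\big(|v_n|^2/\rho_N,\ \sqrt{\Delta_N}\,|v_n|\big)=o(\Delta_N).\tag{6}$$
*Then $\max_{n\in J_N}|U_n|=o(\sqrt{\Delta_N})$ and $\sum_{n\in J_N}a_ne_n=o(\Delta_N)$ a.s.*

*Proof.* Fix a rational $\varepsilon\in(0,1)$. The constants $C$ below do not depend on it. Write $\rho,\Delta$ for $\rho_N,\Delta_N$, and set
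$$s=\varepsilon\sqrt\Delta,\qquad\eta=\varepsilon\rho,\qquad\Psi(u)=\tfrac12|u|^2+s\sqrt{s^2\eta^2+|u|^2}.$$
The second term of $\Psi$ will give control of $e_n$ rather than of $e_n^2$.

We have $\nabla\Psi(U_n)=w_nU_n$, where $w_n=1+s(s^2\eta^2+|U_n|^2)^{-1/2}\le2/\eta$. For large $N$ and $n\in J_N$, Lemma 1(a), (3) and (5) give $|U_n|\le se_n$. Thus $w_n\ge1+1/(\eta+e_n)$. Considering the cases $e_n\le\eta$, $\eta<e_n\le1$ and $e_n>1$, we obtain
$$w_n\varphi(e_n)\ge(e_n-\eta)/2.\tag{7}$$

*One step.* The second term of $\Psi$ is $s$-Lipschitz, and its Hessian has norm at most $1/\eta$. Therefore
$$\Psi(U_n-v_n)\le\Psi(U_n)-w_nv_n'U_n+\tfrac12|v_n|^2+\min\big(|v_n|^2/(2\eta),\,2s|v_n|\big).$$
Condition (6) implies $\max_{J_N}|v_n|=o(\sqrt\Delta)$. By (6) again, the last two terms have sum $o(\Delta)$ over $J_N$.

Let $D=\max_{N\le n\le2N}|U_n|$. As a function of $|u|$, $\Psi$ is increasing with derivative at most $|u|+s$. So (3) gives
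$$\Psi(U_{n+1})\le\Psi(U_n-v_n)+(D+s)\delta_n .$$
By Lemma 1(b) and (5), $\sum_{J_N}\delta_n\le s$ for large $N$.

*The random term.* Take $\lambda_i=a_iw_i/\sqrt\Delta$ for $i\in J_N$. It is at most $1/2$ once $N$ exceeds a deterministic rank. By the maximal inequality, (2) exceeds $N$ somewhere on $[N,2N]$ with probability at most $1/N$. These probabilities are summable over powers of 2. Hence a.s., for large $N$ and $N\le n\le2N$,
$$\sum_{N\le i<n}a_iw_iY_i\ge c_0T_n-\sqrt\Delta\ln N,\qquad T_n:=\sum_{N\le i<n}\min\big(a_iw_i\varphi(e_i),\sqrt\Delta\big).$$

*Summation.* By (5), $\sum_{J_N}w_ia_iL_id_i=o(\Delta)$. We sum the one-step bounds, using (4) and $\Psi(U_N)\le\frac12|U_N|^2+sD+s^2$. For large $N$ the $o(\Delta)$ terms total at most $s^2$, so
$$\tfrac12|U_n|^2+c_0T_n\le\tfrac12|U_N|^2+2sD+3s^2,\qquad N\le n\le2N.\tag{8}$$
It follows that $D^2\le|U_N|^2+4sD+6s^2$, and so $|U_{2N}|\le D\le|U_N|+6s$. Iterating over the blocks gives $D\le C\varepsilon\sqrt\Delta$ for large $N$. Then (8) gives $T_{2N}\le C\varepsilon^2\Delta$.

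By (3), we now have $a_ie_i\le C\sqrt\Delta$ on $J_N$. Together with (7), this shows that the $i$-th term of $T_{2N}$ is at least $a_i(e_i-\eta)/C$. Thus
$$\sum_{i\in J_N}a_ie_i\le(\varepsilon+C\varepsilon^2)\Delta$$
for large $N$. Since $\varepsilon$ is arbitrary, both conclusions follow. ∎

### 2.3 Proofs of Theorems 1 and 2

It is enough to check (6) for each coordinate of $v_n$. Fix $k\le p$, and call $n$ a *jump* if $Q_{n+1}^k>2Q_n^k$.

We have $t\le2\ln(1+t)$ on $[0,1]$. By Lemma 1(d) with $q=1$, $Q_n^k$ grows at most polynomially. So Lemma 1(c) gives, for large $N$,
$$\sum_{n\in J_N,\ n\text{ not a jump}}|v_n^k|^2\le CN(a_N^*)^2\ln\frac{Q_{2N}^k}{Q_N^k}\le CN(a_N^*)^2\ln N.\tag{9}$$
The last bound also holds for $\sum_{J_N}|v_n^{p+1}|^2$.

At a jump $n\in J_N$, $|v_n^k|\le Ca_N^*\sqrt N\,(Q_{n+1}^k/\mu_N)^{1/2}$, because $Q_n^k\ge c\mu_N$. The value $Q_{n+1}^k$ at least doubles from one jump to the next. Summing a geometric series,
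$$\sum_{n\in J_N,\ n\text{ a jump}}|v_n^k|\le Ca_N^*\sqrt N\,y_{2N}.\tag{10}$$

*Proof of Theorem 1.* Here $\Delta_N\asymp N^{1-\alpha-r}$, and the deterministic conditions of Lemma 3 hold. By (1) and Lemma 1(d),
$$y_{2N}^2=o\big(N^{\min(\alpha,1-\alpha)-r}\big).$$
Also $\sum_{J_N}a_nL_nd_n=o(N^{1-\alpha-2r})$. This proves (5).

The bound (9), divided by $\rho_N$, is $O(N^{1-2\alpha+r}\ln N)$. This is $o(\Delta_N)$ because $r<\alpha/2$. The bound (10) is $o(N^{1/2-\alpha+(\alpha-r)/2})=o(\sqrt{\Delta_N})$. This proves (6).

Lemma 3 gives $\sum_{J_N}e_n=o(N^{1-r})$, and we sum over the blocks. ∎

*Proof of Theorem 2.* We may assume $q<2$. Take $r=0$ and $N=2^l$, so that $\Delta_N\sim N/l^6$ and the deterministic conditions of Lemma 3 hold. Call $n$ *active* if $a_n>0$. There are $O(N/l^2)$ active indices below $2N$. The strong law along these indices gives $\sum_{J_N}a_nL_n=O(\Delta_N)$. With Lemma 1(d) and $2/q-1<1$, this proves (5).

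If $R_n^k$ lies between the smallest and the largest of the previous values, then
$$Q_{n+1}^k-Q_n^k\le(R_n^k-M_n^k)^2\le Q_n^k .$$
A jump is therefore a strict upper or lower record. By exchangeability, it has probability at most $2/n$. The sum of $1/n$ over the active indices is at most $C\sum l^{-2}<\infty$. So a.s. only finitely many active indices are jumps. Now (9) gives $\sum_{J_N}|v_n|^2=O(N/l^7)$, which proves (6).

By Lemma 3, the sum of $e_n$ over the active indices of $J_N$ is $o(N/l^2)$. Moreover $|X_n|\le|U_n|+d_n+|\theta_n|=O(\sqrt N)$ on $J_N$, and hence $e_n=O(\sqrt N)$ there.

At an inactive index, $X_{n+1}=X_n$, so $|B_{n+1}-B_n|\le C\sqrt N\|A_{n+1}-A_n\|$. Compare each $n\in J_N$ with the first active index $n'\ge n$ in $J_N$. At most $l^2$ indices share the same $n'$, and at most $l^2$ have none. By Lemma 1(b),
$$\sum_{n\in J_N}e_n\le l^2\sum_{n\in J_N\text{ active}}e_n+Cl^2\sqrt N=o(N).$$
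Summing over the blocks completes the proof. ∎

## 3 Optimality

### 3.1 Statements

In the next theorem, $r$ and $q_r$ are as in (1).

**Theorem 3**

*(i) Suppose (H1) and (H2) with $\alpha\ge1/2$. Suppose that $K$ is a product of closed intervals, $n^{2r}d_n\to0$ a.s., and $\beta^k\neq0$ for all $k\le p$. Then $n^r(\overline B_n-\beta)\to0$ holds with probability 1 if $E|R|^{q_r}<\infty$, and with probability 0 otherwise.*

*(ii) Take $p=2$, $K=\mathbb R^3$, $m_n=1$ and $a_n\asymp n^{-\alpha}$ with $0<\alpha<1/2$. There is a law satisfying (H1), with all moments of order less than $q_r$, for which $\limsup n^r|\overline B_n-\beta|=\infty$ with positive probability.*

*(iii) Take $p=2$, $K=\mathbb R^3$, $m_n=1$ and any deterministic $a_n\ge0$ tending to 0. There is a law satisfying (H1) for which, with positive probability, $\overline B_n$ does not converge to $\beta$.*

The next proposition explains the choice of $\overline B_n$. For the last iterate, and for the average taken before the change of units, the limiting order is 2. Part (a) is a routine argument, included to cover the whole theorem of Lalloué et al. (2019).

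**Proposition 1** *Suppose (H1).*

*(a) If $E|R|^2<\infty$, $\theta\in K$, $\sum a_n=\infty$ and $\sum a_n^2<\infty$, then $X_n$ and $\overline X_n$ converge to $\theta$ a.s., for any batch sizes. Hence $B_n$ and $A_n'\overline X_n$ converge to $\beta$ a.s.*

*(b) Suppose (H2) with $\alpha>1/2$, and $\beta^k\ne0$ for all $k\le p$. If $E|R|^2=\infty$, then a.s. neither $B_n$ nor $A_n'\overline X_n$ converges to $\beta$.*

### 3.2 Proofs

We need a variant of a result of Kesten (1971) on terms that dominate the preceding sum. We deduce it from the following theorem of Feller (1946). If $\xi_j\ge0$ are i.i.d. with infinite mean, $x_j/j$ is positive and nondecreasing, and $\sum P(\xi_1\ge x_j)<\infty$, then $(\xi_1+\dots+\xi_j)/x_j\to0$ a.s.

**Lemma 4** *Suppose $m_n\asymp n^\kappa$ and $E|R|^q=\infty$, with $1<q\le2$. Put*
$$G_j=\max_{i\le j}\frac{|R_1|^q+\dots+|R_i|^q}{i},\qquad\Lambda_n=\mu_{n-1}^{1/q-1/2}\,G_{\mu_{n-1}}^{1/q},\qquad\sigma_n^*=\max_{k\le p}\sigma_n^k .$$
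*Then $y_n\le\Lambda_n$ for $n\ge2$, and $\limsup\sigma_{n+1}^*/\Lambda_n=\infty$ a.s.*

*Proof.* The first claim is the inequality between the $\ell^2$ and $\ell^q$ norms.

Fix an integer $t\ge1$, and let $\mathcal E$ be the event that $|R_j|^q<tjG_{j-1}$ for all large $j$. By the conditional Borel–Cantelli lemma, for almost every outcome in $\mathcal E$ the sequence $x_j=tjG_{j-1}$ satisfies Feller's conditions. Apply his theorem to an independent copy of the sample, with corresponding $\tilde G_j$ and $\tilde{\mathcal E}$. Since $G_j\uparrow\infty$, we get $\tilde G_j/G_j\to0$ a.s. on $\mathcal E$. By symmetry, $G_j/\tilde G_j\to0$ a.s. on $\tilde{\mathcal E}$. Thus $P(\mathcal E)^2=P(\mathcal E\cap\tilde{\mathcal E})=0$.

So, for every $t$, infinitely many batches $I_n$ contain an index $j$ with $|R_j|\ge t^{1/q}\sqrt{\mu_{n-1}}\,\Lambda_n$. For $j\in I_n$ we have $\sigma_{n+1}^*\ge(c|R_j|-C)/\sqrt{\mu_n}$, which proves the second claim. ∎

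*Proof of Theorem 3(i).* The first assertion is Theorem 1. Suppose $E|R|^{q_r}=\infty$, and use Lemma 4 with $q=q_r$. By (1), $\Lambda_n$ is of the order of $n^{(1-\alpha-r)/2}$ times a nondecreasing factor that is at least 1. Hence sums of $\Lambda_N$ or $\Lambda_N^2$ over powers of two $N\le n$ are at most $C\Lambda_n$ or $C\Lambda_n^2$, respectively.

We first bound $X_n$. Since $ia_i^2$ is bounded, Lemma 1 gives $|v_i^k|^2\le C(Q_{i+1}^k-Q_i^k)/\mu_i$ for $k\le p$ and large $i$. Also $\sum_{i<n}a_i^2=O(\ln n)$. Summing the bounds of Lemma 1 over dyadic blocks, we get
$$\sum_{i<n}\delta_i\le C\Lambda_n,\qquad\sum_{i<n}|v_i|^2\le C\Lambda_n^2,\qquad\sum_{i<n}a_iL_id_i\le Cn^{1-\alpha-r}\le C\Lambda_n^2 .$$
The sums $\sum_{i<n}a_iY_i$ are a.s. bounded below, by (2) with $\lambda_i=a_i$ from a fixed rank on. With $D=\max_{i\le n}|U_i|$, (3) gives $|U_{i+1}|^2\le|U_i-v_i|^2+2D\delta_i$ for $i<n$. Summing and using (4), we obtain $D^2\le C\Lambda_n^2+CD\Lambda_n$. Therefore
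$$|X_n|\le D+d_n+|\theta_n|\le C\Lambda_n .$$

For an integer $t\ge2$, let $n=n_t$ be the first index $n\ge t$ with $\sigma_{n+1}^*\ge t^2\Lambda_n$. It is finite by Lemma 4. Choose $k$ with $\sigma_{n+1}^k=\sigma_{n+1}^*=:s$, and let $J=\{n+1,\dots,n+\lceil n^{1-r}\rceil\}$.

The event $\{n_t=n\}$ is independent of the batches after step $n$. By Markov's inequality, $\sum_{i\in J}L_i>t^2n^{1-r}$ has probability $O(t^{-2})$. So a.s. this happens for finitely many $t$ only.

Since $K$ is a product of intervals, $|X_{i+1}^k-X_i^k|\le|v_i^k|$. In Lemma 1(c), use the bound on $|v_n^k|^2$ at step $n$ and the bound involving $L_i$ afterwards. For large $t$ and $i\in J$,
$$\frac{|X_i^k|}s\le\frac{C\Lambda_n}s+\frac{C\sqrt n\,a_n}{\sigma_n^k}+\frac{Ct^2n^{1-\alpha-r}}{s^2}\le\frac C{t^2}+\frac C{\sigma_n^k}.$$
As $t\to\infty$ we have $s\to\infty$, so the selected covariate $R^k$ eventually has infinite variance. For each such covariate, $\sigma_n^k\to\infty$.

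On $J$ we have $\sigma_i^k\ge cs$, because $Q^k$ is nondecreasing. Hence $\max_{i\in J}|B_i^k|\to0$, and for large $t$
$$\Big|\sum_{i\in J}(B_i^k-\beta^k)\Big|\ge\tfrac12|\beta^k|\,n^{1-r}.$$
This excludes $\sum_{i\le n}(B_i-\beta)=o(n^{1-r})$. ∎

*Proof of Theorem 3(ii) and (iii).* Both parts use the same construction. Put $x_0=1$. We choose integers $N_l$ and numbers $x_l$ inductively, with
$$N_1\ge4,\qquad N_{l+1}\ge2N_l,\qquad x_{l-1}\sqrt{N_l}\le x_l\le2^{-l}N_l .$$
Let $(R^1,R^2)=(x_l,x_l)$ with probability $1/N_l$, for $l\ge1$. With the remaining probability, let it be uniform on $\{-1,1\}^2$. This law is integrable and satisfies no affine relation.

Write $N=N_l$, $x=x_l$ and $z=x_{l-1}$. Let $\mathcal E_l$ be the following event: exactly one of the first $3N$ observations has $|R^1|>z$, it equals $(x,x)$, and its index $n$ lies in $[N,2N)$. We have $P(\mathcal E_l)\ge(1-2/N)^{3N}$, which is bounded away from 0.

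On $\mathcal E_l$, for $n<i\le3N$ and $k=1,2$, we have $x^2/8\le Q_i^k\le4x^2$ and $|M_i^k|\le2z$. Thus
$$\sigma_i^k\asymp x/\sqrt N,\qquad|X_{i+1}^k-X_i^k|\le Ca_iz\sqrt N/x.\tag{11}$$

(ii) Take $\beta=0$ and $x=z^2N^{1/q_r}=z^2N^{(1+\alpha-r)/2}$, with $N\ge e^z$ large enough for the conditions above. All moments of order less than $q_r$ are then finite.

On $\mathcal E_l$, $\tilde Z_n^1\ge x/(4z)$. The label $S_n$ is a fair coin, independent of the covariates and of the past. The two possible values of $X_{n+1}^1$ differ by $a_n\tilde Z_n^1$. So on an event $\mathcal E_l'\subset\mathcal E_l$ of probability at least $P(\mathcal E_l)/2$,
$$|X_{n+1}^1|\ge cN^{-\alpha}x/z .$$

Let $w=\lceil z^{3/2}N^{1/2+\alpha-r}\rceil$. For large $l$ we have $w\le N$, because $\alpha<1/2$ and $z\le\ln N$. By (11), the next $w$ steps change $X^1$ by at most $Cz^{-1/2}N^{-\alpha}x/z$. So, for large $l$ and $n<i\le n+w$, $B_i^1$ has constant sign and $|B_i^1|\ge cN^{1/2-\alpha}/z$. Therefore
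$$\Big|\sum_{n<i\le n+w}B_i^1\Big|\ge c\sqrt z\,N^{1-r}.$$
We have $z\to\infty$, and $P(\limsup\mathcal E_l')\ge\limsup P(\mathcal E_l')>0$. This proves (ii).

(iii) Take $\beta=(1\ \ {-1}\ \ 0)'$ and $x=2^{-l}N$. Let $t_n=a_1+\dots+a_n$. Since $t_n=o(n)$, we can choose $N$ so large that
$$z^2(1+t_{3N})\le x^2/(lN).$$

By convexity, $v_i'X_i\ge a_i(g_i(B_i)-g_i(0))\ge-a_i\ln2$. On $\mathcal E_l$ we also have $|v_i|\le Ca_iz$ for $i<n$. Expanding $|X_i-v_i|^2$ and summing gives $|X_n|^2\le Cz^2(1+t_{3N})$. With (11), we get, as $l\to\infty$ and uniformly for $n<i\le3N$,
$$X_i^k=-v_n^k+o(x/\sqrt N),\qquad k=1,2 .$$

Both $\tilde Z_n^1$ and $\tilde Z_n^2$ are positive, so $v_n^1$ and $v_n^2$ have the same sign. By (11), either $B_i^1\le o(1)$ for all these $i$, or $B_i^2\ge-o(1)$ for all these $i$. In both cases, the mean of $B_i$ over $(2N,3N]$ is at distance at least $1-o(1)$ from $\beta$. So $\overline B_n$ does not converge to $\beta$ on $\limsup\mathcal E_l$, which has positive probability. ∎

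*Proof of Proposition 1.* (a) Here $A_n$ has an invertible limit and $\theta_n\to\theta$. Put $V_n=(1+|X_n-\theta|^2)^{1/2}$. Then
$$V_{n+1}\le V_n-v_n'(X_n-\theta)/V_n+|v_n|^2/2 .$$
We have $\sum E[|v_n|^2\mid\mathcal F_n]\le C\sum a_n^2<\infty$ a.s. Hence $\sum|v_n|^2$ converges a.s., and so does the series of the conditionally centered middle terms.

Lemma 2 and Jensen's inequality give $E[g(b)-g(\beta)]\ge c_0\varphi(|b-\beta|)$. The argument for (4), with $\theta$ in place of $\Pi\theta_n$, then yields
$$V_{n+1}\le V_n-a_n\big(c_0\varphi(e_n)-o(1)\big)/V_n+\epsilon_n,$$
where $\sum\epsilon_n$ converges.

Fix $\delta>0$. Since $e_n\ge c|X_n-\theta|-o(1)$, there is $c_\delta>0$ such that $V_{n+1}\le V_n-c_\delta a_n+\epsilon_n$ whenever $n$ is large and $V_n\ge1+\delta$. As $\sum a_n=\infty$, we have $V_n<1+\delta$ infinitely often. Between two such times, $V_n$ exceeds $1+\delta$ by at most $o(1)$, because $a_n\to0$ and $\sum\epsilon_n$ converges. Thus $V_n\to1$.

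(b) Lemma 4 with $q=2$ gives a subsequence and an index $k$ along which $\sigma_{n+1}^k=\sigma_{n+1}^*$ and $\sigma_n^k/\sigma_{n+1}^k\to0$. By Lemma 1(c), along this subsequence
$$|X_{n+1}-X_n|\le|v_n|\le C\sqrt n\,a_n\sigma_{n+1}^*=o(\sigma_{n+1}^k).$$
If $(B_n)$ is bounded, it follows that $B_{n+1}^k\to0\ne\beta^k$ along the subsequence.

Also $|X_n|\le C+C\sum_{i<n}a_iL_i=o(n)$, so $\overline X_{n+1}-\overline X_n\to0$. The same argument therefore applies to $(A_n'\overline X_n)^k=\overline X_n^k/\sigma_n^k$. ∎

## Conclusion

For i.i.d. data from a logistic model and a compatible constraint, the process with online standardized data can estimate the coefficients even when the variances do not exist. Each iterate should be put back in the original units before averaging. With bounded batches, the moment of order 4 is then replaced by a moment of order $3/2$ for steps $n^{-2/3}$, and of order $4/3$ for steps $n^{-1/2}$. With single observations and sparse steps, any order greater than 1 is enough. These orders are optimal in the sense of Theorem 3. Rates $n^{-r}$ with $r\ge\min(\alpha/2,1-\alpha)$ and limit laws are not treated here.

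## Résumé

La standardisation en ligne reste utilisable en régression logistique lorsque les variances sont infinies, à condition de ramener les itérés aux unités d'origine avant de les moyenner. Pour des données i.i.d. suivant le modèle, une contrainte compatible, des lots bornés et un pas d'ordre $n^{-\alpha}$, $0<\alpha<1$, un moment d'ordre $2/(1+\min(\alpha,1-\alpha))$ assure la convergence presque sûre, et cet ordre ne peut pas être abaissé en général. Avec une observation par étape, une même suite de pas lacunaire convient dès qu'un moment d'ordre supérieur à 1 existe. Aucune suite déterministe de pas tendant vers zéro ne convient à toutes les lois intégrables.
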